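# Posterior convergence of an unidentified bandwidth in nonparametric Bayes density estimation on hyperspheres and shape spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks what the posterior learns about the precision, or inverse bandwidth, of a Dirichlet process kernel mixture on a compact manifold. For von Mises-Fisher and Watson kernels the models are nested: a mixture with a given precision is exactly a mixture with any higher precision. The precision is therefore never identified. We show that its posterior can nevertheless converge to a point, the least precision compatible with the true density. On the circle this holds for every continuous density, and we obtain the log marginal likelihood, which has order $(\log n)^2/\log\log n$, to within $O(\log n)$. In every dimension it holds for finite mixtures, for almost every smooth perturbation of a positive mixing density and, under sample size-dependent gamma priors, for every continuous density. Nesting itself is shown to fail on all Grassmannians other than projective spaces, and on most Stiefel manifolds.

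**Keywords** Nonparametric Bayes · Dirichlet process · Bandwidth · Identifiability · Marginal likelihood · Hypersphere · Shape space · Grassmannian

## 1 Introduction

Kernel mixtures provide a coordinate-free approach to density estimation for directions, axes and shapes. The model of Bhattacharya and Dunson (2010, 2012) has two unknowns, a location mixing distribution $P$ and a precision $\kappa$ shared by all components. Their theorems show that the posterior recovers the density, and they regard $1/\kappa$ as a bandwidth. It is natural to ask which bandwidth the posterior ends up choosing. The answer also decides which mixing distribution is being estimated.

Results on density estimation, such as those of Shen et al. (2013) and Bariletto and Walker (2026), only require that the bandwidth not be too small. Results on estimating the bandwidth restrict the model so that it becomes identifiable. In deconvolution, Butucea and Matias (2005) take the mixing density to be rougher than the kernel, and Schwarz and Van Bellegem (2010) require it to vanish on a set of positive measure. The closest Bayesian work is that of Bariletto et al. (2026), who obtain contraction rates for the mixing distribution and common scale of Euclidean Dirichlet process mixtures. They confine the locations to a compact set and bound the parameter error in terms of the $L_1$ distance between densities.

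No such bound can hold on the hypersphere or the planar shape space. By Theorem 1, the precisions that represent a given density exactly form a half-line $[\kappa_*,\infty)$. In regular partially identified models the posterior remains spread over the identified set (Moon and Schorfheide 2012). We show that here it collapses onto the endpoint $\kappa_*$. Theorem 2 proves this on the circle for every continuous density. Theorem 3 proves it in all dimensions for two classes of densities, one containing all finite mixtures and the other consisting of generic smooth perturbations. Neither theorem restricts the model or imposes a tail condition on the prior for $\kappa$. Theorem 4 covers every continuous density in all dimensions under the sample size-dependent gamma priors of Bhattacharya and Dunson (2012).

A preference of the posterior among exact representations is known for overfitted finite mixtures (Rousseau and Mengersen 2011). In our problem the competing representations are infinite-dimensional, and on the circle their log marginal likelihoods agree to leading order. The usual moment matching argument (Ghosal and van der Vaart 2001) gives only lower bounds, with unspecified constants in the exponent. The finer bounds of Hairault et al. (2022) and Ascolani (2026) concern data from a finite mixture. Our main tool, Proposition 2, is a two-sided estimate of the probability that a growing number of moments of a Dirichlet process lie in a small box.

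Bhattacharya and Dunson (2012) also propose Fisher kernels on Stiefel manifolds and Bingham kernels on Grassmannians. Theorem 5 shows that these behave differently: raising the precision can remove densities from the model.

The proofs are collected in the Appendix.

## 2 Convergence theorems for the precision

### 2.1 Nested models

Let $M$ be a compact connected real analytic Riemannian manifold of dimension $d$, with Laplacian $\Delta$ and volume measure $V$ normalized to have mass one. Let $t:M\times M\to[0,1]$ be smooth, symmetric and equal to one exactly on the diagonal. For $\kappa>0$ and a probability $P$ on $M$, define

$$K(x;\mu,\kappa)=c^{-1}(\kappa)e^{\kappa t(x,\mu)},\qquad f(x;P,\kappa)=\int_M K(x;\mu,\kappa)P(d\mu), \tag{1}$$

where $c(\kappa)$ is the normalizing constant. Let $\mathcal F_\kappa$ be the set of all densities $f(P,\kappa)$ with precision $\kappa$. We write $Pg=\int g\,dP$. Throughout this section we make the following assumptions, which are verified in Sect. 3.

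**A1** There are $a,b>0$ such that, for each $\mu$, the variable $t(\cdot,\mu)$ has density proportional to $t^{b-1}(1-t)^{a-1}$ under $V$, and $\Delta$ acts on functions of it as $t(1-t)\partial_t^2+\{b-(a+b)t\}\partial_t$.

**A2** $L^2(V)$ has a real orthonormal basis $Y_0=1,Y_1,\ldots$ of eigenfunctions of $\Delta$, ordered by a degree $\ell(j)$. The number of functions of degree $\ell$ is $N_\ell\asymp(1+\ell)^{d-1}$, and
$$\sum_{\ell(j)=\ell}Y_j(x)Y_j(\mu)=N_\ell\,\varphi_\ell\{t(x,\mu)\}.$$
Here $\varphi_\ell$ is the orthogonal polynomial of degree $\ell$ for the density in **A1**, with $\varphi_\ell(1)=1$.

**A3** The spaces $\mathcal P_L=\operatorname{span}\{Y_j:\ell(j)\le L\}$ satisfy $\mathcal P_L\mathcal P_{L'}\subset\mathcal P_{L+L'}$. Their union, whose elements we call polynomials, is dense in $C(M)$. Each $g\in\mathcal P_L$ is Lipschitz with constant $L\|g\|_\infty$.

It follows that $Y_j^2\le N_{\ell(j)}$, $|\varphi_\ell|\le1$ on $[0,1]$, and $D_L=\dim\mathcal P_L\asymp L^d$. Below, $(b)_\ell$ is the rising factorial.

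**Lemma 1** *With $q_\ell=(b)_\ell/(a+b)_{2\ell}$,*

$$f(P,\kappa)=\sum_{j\ge0}\lambda_{\ell(j)}(\kappa)\,(PY_j)\,Y_j,\qquad\text{where}\quad e^{-\kappa}\le\frac{\lambda_\ell(\kappa)}{q_\ell\kappa^\ell}\le e^{\kappa}. \tag{2}$$

Thus $P$ is identified when $\kappa$ is known.

**Theorem 1** *For $0<\kappa<\kappa'$ there is a continuous, symmetric and strictly positive transition density $\tau$ on $M$ such that*
$$K(x;\mu,\kappa)=\int_MK(x;\nu,\kappa')\tau(\nu,\mu)V(d\nu).$$
*Hence $\mathcal F_\kappa\subset\mathcal F_{\kappa'}$. Moreover $\lambda_\ell(\kappa)\le\lambda_\ell(\kappa')\le 1$ for all $\ell$.*

Let $T_{\kappa,\kappa'}P$ be the probability with density $\int\tau(\cdot,\mu)P(d\mu)$. Then $f(P,\kappa)=f(T_{\kappa,\kappa'}P,\kappa')$ and $T_{\kappa,\kappa'}V=V$. Define the *least precision* of a density $f_0$ by
$$\kappa_*=\inf\{\kappa>0:f_0\in\mathcal F_\kappa\}\in[0,\infty].$$
Theorem 1 and the weak compactness of the set of mixing distributions give the following.

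**Corollary 1** *For $0<\kappa<\infty$, we have $f_0\in\mathcal F_\kappa$ if and only if $\kappa\ge\kappa_*$, and then $f_0=f(P_\kappa,\kappa)$ for a unique $P_\kappa$. For each $\kappa_1>\kappa_*$ there is $c_0>0$ such that $P_\kappa\ge c_0V$ for all $\kappa\ge\kappa_1$.*

### 2.2 Convergence with a fixed prior

Let $X_1,X_2,\ldots$ be independent with density $f_0$, and let $\Pi$ be the prior on $(P,\kappa)$. We assume the following.

**A4** $f_0$ is continuous.

**A5** $P$ is independent of $\kappa$ and follows the Dirichlet process $\mathrm{DP}(\alpha)$, where the finite measure $\alpha$ has a density with respect to $V$ bounded away from zero and infinity.

**A6** $\kappa$ has a positive continuous prior density on $(0,\infty)$.

We say that the posterior *selects the least precision* if, almost surely, the posterior probability of every neighborhood of $\kappa_*$ in $[0,\infty]$ converges to one.

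Since $f(gV,\kappa)\to g$ uniformly as $\kappa\to\infty$ for every continuous $g$, the next statement is a special case of Theorems 1 and 3 of Bhattacharya and Dunson (2012) and the theorem of Schwartz (1965).

**Proposition 1** *Under **A4–A6**, the posterior probability of every weak neighborhood of $f_0$ converges to one almost surely. The same holds if **A6** is replaced by prior densities $\pi_n$ with $e^{n\epsilon}\pi_n(\kappa)\to\infty$ for all $\epsilon,\kappa>0$.*

This settles one side of the problem. If $\kappa_1<\kappa_*$, the weakly compact set $\mathcal F_{\kappa_1}$ omits $f_0$ and contains all mixtures of lower precision. Therefore

$$\Pi(\kappa\le\kappa_1\mid X_1,\ldots,X_n)\to0\quad\text{a.s.} \tag{3}$$

Also, if the posterior selects the least precision and $0<\kappa_*<\infty$, then it concentrates on weak neighborhoods of $P_{\kappa_*}$. Indeed, $PY_j=\lambda_{\ell(j)}(\kappa)^{-1}\int f(P,\kappa)Y_j\,dV$ for every $j$.

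Precisions above $\kappa_*$ fit exactly, so they can be excluded only by comparing marginal likelihoods. Put

$$R_n(P,\kappa)=\prod_{i=1}^n\frac{f(X_i;P,\kappa)}{f_0(X_i)},\qquad m_n(\kappa)=\int R_n(P,\kappa)\,\mathrm{DP}(dP),$$

$$L_n=\frac{\log n}{2\log\log n},\qquad H_n(\kappa)=\sum_{\ell\ge1}N_\ell\log^+\{\sqrt n\,\lambda_\ell(\kappa)\}.$$

**Theorem 2** *Let $M=S^1$ with the von Mises kernel. Under **A4–A6** the posterior selects the least precision. Furthermore, for fixed $\kappa'>\kappa>\kappa_*$, almost surely,*
$$\log m_n(\kappa)=-H_n(\kappa)+O(\log n),\qquad \log\frac{m_n(\kappa')}{m_n(\kappa)}=-\{1+o(1)\}L_n^2\log\frac{\kappa'}{\kappa}.$$

On the circle $H_n(\kappa)\sim(\log n)^2/(4\log\log n)$ for every $\kappa$, so the selection is a second-order effect. The data determine a moment of $P$ of degree $\ell$ to accuracy $\{\sqrt n\lambda_\ell(\kappa)\}^{-1}$. A higher precision confines the moments to a smaller box, which has less prior mass.

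**Theorem 3** *Let $d$ be arbitrary, assume **A5–A6**, and let $f_0=f(P_0,\kappa_0)$. In each of the following cases $\kappa_*=\kappa_0$, and the posterior probability of every neighborhood of $(P_0,\kappa_0)$ converges to one almost surely.*

*(a) $P_0$ is carried by the zero set of a nonzero polynomial on $M$. In particular, $P_0$ may be any finitely supported distribution.*

*(b) $P_0=Q+(\sum_{j\ge1}w_j\xi_jY_j)V$, for almost every sequence $\xi$ of independent uniform variables on $[-1,1]$. Here $Q$ is any probability with $Q\ge2c_0V$ for some $c_0>0$, and the $w_j>0$ satisfy $\sum_jw_j\|Y_j\|_\infty\le c_0$ and $\log(1/w_j)=o\{\ell(j)\}$.*

**Remark 1** With $w_j=\epsilon\exp\{-\ell(j)^{1/2}\}$, the perturbation in (b) is infinitely differentiable and arbitrarily small. These mixing distributions are not discrete, so they form a null set of the prior and Doob's consistency theorem says nothing about them.

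Both theorems rest on the following estimate.

**Proposition 2** *Fix $c_0>0$. There is $C$ such that, for all large $L$, all probabilities $Q\ge c_0V$ and all $\eta_j\in[e^{-L^2},L^{-2d}]$,*
$$e^{-CL^d\log L}\prod_{1\le j<D_L}\eta_j\;\le\;\mathrm{DP}\{|PY_j-QY_j|\le\eta_j,\ 1\le j<D_L\}\;\le\;e^{CL^d\log L}\prod_{1\le j<D_m}\eta_j,$$
*where $m=\lfloor L/2\rfloor$. On the circle one may take $m=L$.*

Three lemmas connect it to the posterior. Put $\rho_n=L_n^d\log L_n$, and note that $\log n=O(\rho_n)$ and $\rho_n=o(L_n^{d+1})$.

**Lemma 2** *$H_n$ is nondecreasing in $\kappa$, and $H_n(\kappa)\asymp L_n^d\log n$. For fixed $\kappa<\kappa'$,*
$$H_n(\kappa')-H_n(\kappa)=\{1+o(1)\}\log(\kappa'/\kappa)\sum_{\ell\le L_n}\ell N_\ell\asymp L_n^{d+1}.$$

With $\epsilon_n=n^{-1/2}(\log n)^{d+1}$, define

$$B_n=\{(P,\kappa):\|f(P,\kappa)/f_0-1\|_\infty\le n^{-1/2}\},$$
$$U_n=\Big\{(P,\kappa):\Big|\int\{f(P,\kappa)-f_0\}Y_j\,dV\Big|\le\epsilon_n\text{ whenever }\ell(j)\le2L_n\Big\}.$$

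**Lemma 3** *Let $f_0>0$, let $\Pi_n$ be any sequence of priors and let $S$ be measurable. Almost surely, for all large $n$,*
$$\int R_n\,d\Pi_n\ge n^{-1}\Pi_n(B_n),\qquad\int_SR_n\,d\Pi_n\le n^2\,\Pi_n(S\cap U_n)+e^{-(\log n)^{d+2}}.$$

**Lemma 4** *Let $\kappa_*<\kappa_1\le\kappa_2<\infty$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) For all $\kappa\in[\kappa_1,\kappa_2]$, $\mathrm{DP}\{P:(P,\kappa)\in B_n\}\ge\exp\{-H_n(\kappa)-C\rho_n\}$.*

*(ii) For all $\kappa\ge\kappa_1$, $\mathrm{DP}\{P:(P,\kappa)\in U_n\}\le\exp(-cL_n^d\log n)$. On the circle this probability is at most $\exp\{-H_n(\kappa_1)+C\rho_n\}$.*

### 2.3 Convergence with sample size-dependent priors

To obtain strong consistency, Bhattacharya and Dunson (2012) suggest a gamma prior on $\kappa$ with rate $\beta_n=b_1n/(\log n)^{b_2}$. Such priors penalize high precisions directly, and only the lower bound in Proposition 2 is then needed.

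**Theorem 4** *Let $d$ be arbitrary and assume **A4–A5**. Give $\kappa$ a gamma prior with fixed shape and rate $\beta_n$, where $\beta_n/(\log n)^{d+1}\to\infty$ and $\beta_n/n\to0$. Then the posterior selects the least precision.*

## 3 Application to the hypersphere and planar shape space

Scale each manifold below to have diameter $\pi$, and let $t$ be the squared cosine of half the geodesic distance. Then (1) gives the following kernels.

| Manifold | $d$ | $t(x,\mu)$ | $(a,b)$ | Kernel |
|---|---|---|---|---|
| Sphere $S^d$ | $d$ | $(1+x^T\mu)/2$ | $(d/2,d/2)$ | von Mises-Fisher, concentration $\kappa/2$ |
| Axial space $RP^d$ | $d$ | $(x^T\mu)^2$ | $(d/2,1/2)$ | Watson |
| Shape space $\Sigma_2^k$ | $2k-4$ | $\lvert x^*\mu\rvert^2$ | $(k-2,1)$ | complex Watson |

These spaces are two-point homogeneous. Assumptions **A1** and **A2** are the standard formula for the radial Laplacian and the addition formula (Giné 1975; Brown and Dai 2005). The space $\mathcal P_L$ consists of the polynomials of degree at most $L$ in the entries of $x$, $xx^T$ or $xx^*$, respectively. Along a geodesic these are trigonometric polynomials of degree at most $L$, so **A3** follows from Bernstein's inequality and the Stone-Weierstrass theorem.

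Theorems 1, 3 and 4 therefore hold on all three spaces. Besides finite mixtures, Theorem 3(a) covers any mixing distribution carried by finitely many circles on $S^2$, or by the collinear shapes in $\Sigma_2^k$.

**Remark 2** For the von Mises-Fisher kernel, Theorem 1 is implicit in its description as a hitting distribution of Brownian motion with drift (Kent 1978; Pitman and Yor 1981). Our proof uses a maximum principle and covers the Watson kernels at the same time.

## 4 Stiefel manifolds and Grassmannians

The Stiefel manifold $V_{p,r}$ consists of the $p\times r$ matrices with $x^Tx=I$. We represent the Grassmannian $G_{p,r}$ by the matrices $x=2E-I$, where $E$ is an orthogonal projection of rank $r$ on $\mathbb R^p$. Put $\langle x,\mu\rangle=\operatorname{tr}(x^T\mu)$ and
$$K(x;\mu,\kappa)=c^{-1}(\kappa)\exp(\kappa\langle x,\mu\rangle).$$
This is the isotropic Fisher kernel on $V_{p,r}$ and the isotropic Bingham kernel on $G_{p,r}$. Define $\mathcal F_\kappa$ as before.

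**Theorem 5** *Let $M$ be $V_{p,r}$ or $G_{p,r}$ with $2\le r\le p-2$, or $V_{p,p-1}$ with $p\ge5$. For every $\kappa>0$ there is $\delta_0>0$ such that $K(\cdot;\mu,\kappa)\notin\mathcal F_{\kappa'}$ for all $\mu$ and all $\kappa'\in(\kappa,\kappa+\delta_0)$.*

Together with Theorem 1, this shows that the Bingham models on $G_{p,r}$, $1\le r<p$, are nested if and only if $r=1$ or $r=p-1$. In particular, nesting fails on the affine shape space $G_{k-1,3}$ of $k\ge6$ landmarks in three dimensions.

Suppose the data come from a single kernel with precision $\kappa$, and the prior confines the precision to a compact subinterval of $(\kappa,\kappa+\delta_0)$. On the spaces of Sect. 3 this model is correctly specified. On those of Theorem 5 it is a weakly compact set omitting the true density, so the posterior is not even weakly consistent.

## 5 Summary and future work

On spheres, axial spaces and planar shape spaces, a mixture density determines only a lower bound for the precision. We have shown that the Dirichlet process posterior converges to that bound for every continuous density on the circle. In higher dimensions it does so for broad classes of densities under a fixed prior, and for all continuous densities under sample size-dependent priors.

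We have not decided whether a fixed prior selects the least precision for *every* density when $d\ge2$. The proof of Proposition 2 finds about $2^{-d}D_L$ suitably placed atoms, each with $d+1$ free parameters. These suffice to vary all $D_L$ moments only when $d=1$. Theorem 5 leaves open the manifolds $V_{3,2}$ and $V_{4,3}$.

## 6 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or $L$ and may change from line to line.

### 6.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1* Let $h_\ell(\kappa)=\mathrm E\{e^{\kappa t}\varphi_\ell(t)\}$ under the law in **A1**. By **A2**, $\mathrm E\varphi_\ell^2=1/N_\ell$, so
$$e^{\kappa t(x,\mu)}=\sum_jh_{\ell(j)}(\kappa)Y_j(x)Y_j(\mu).$$
Rodrigues' formula reads
$$t^{b-1}(1-t)^{a-1}\varphi_\ell(t)=\frac{(-1)^\ell}{(a)_\ell}\,\partial_t^\ell\{t^{b+\ell-1}(1-t)^{a+\ell-1}\}.$$
Integrating by parts $\ell$ times gives

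$$h_\ell(\kappa)=q_\ell\kappa^\ell\,\mathrm Ee^{\kappa t_\ell},\qquad t_\ell\sim\mathrm{Beta}(b+\ell,a+\ell). \tag{4}$$

Now (2) holds with $\lambda_\ell=h_\ell/h_0$. Since $|\varphi_\ell|\le1$, we also have $\lambda_\ell\le1$. □

*Proof of Theorem 1* For $0<r<\kappa'$ define
$$\tau_r(\nu,\mu)=\sum_j\frac{\lambda_{\ell(j)}(r)}{\lambda_{\ell(j)}(\kappa')}Y_j(\nu)Y_j(\mu).$$
By (4), the coefficients and their derivatives in $r$ decay geometrically in $\ell(j)$, locally uniformly in $r$, so $\tau_r$ is smooth in all its arguments. It is symmetric and integrates to one. By Lemma 1, $\tau=\tau_\kappa$ satisfies the required identity. It remains to prove positivity.

Consider on $(0,\kappa')\times M$ the elliptic operator
$$\mathcal L=r^2\partial_r^2+r(a+b-r)\partial_r+\Delta_\mu-br.$$
Direct substitution in **A1** gives $\mathcal Le^{rt(x,\mu)}=0$. Integrating against $Y_j(x)$ gives $\mathcal L\{h_{\ell(j)}(r)Y_j(\mu)\}=0$. For a nonnegative polynomial $g=\sum_jg_jY_j$, put
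$$v(r,\mu)=\sum_jg_j\frac{h_{\ell(j)}(r)}{h_{\ell(j)}(\kappa')}Y_j(\mu),\qquad0\le r\le\kappa'.$$
Then $\mathcal Lv=0$, $v(\kappa',\cdot)=g\ge0$ and $v(0,\cdot)=g_0/h_0(\kappa')\ge0$. At a negative interior minimum we would have $\mathcal Lv\ge-brv>0$. Hence $v\ge0$, which means $\int\tau_r(\nu,\mu)g(\nu)V(d\nu)\ge0$. By **A3**, $\tau_r\ge0$.

For fixed $\nu$, the function $h_0(r)\tau_r(\nu,\mu)$ is a nonnegative, nonzero solution of $\mathcal Lu=0$ on a connected set. The strong maximum principle (Gilbarg and Trudinger 2001, Theorem 3.5) shows that it has no zero. Finally,
$$\lambda_\ell(\kappa)/\lambda_\ell(\kappa')=\int\tau(\nu,\mu)\varphi_\ell\{t(\nu,\mu)\}V(d\nu)\le1.\qquad\square$$

### 6.2 Proof of Proposition 2

Write $P=G/G(M)$, where $G=\sum_is_i\delta_{y_i}$ and the $(s_i,y_i)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,\alpha(dy)$. The total mass $G(M)$ is a gamma variable independent of $P$ (Ferguson 1973).

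Given $\sigma\in(0,1/2)$, call a jump *large* if $s_i>\sigma$, and let $G'$ be the part of $G$ formed by the other jumps. Then $G'$ is independent of the large jumps, and $G'(M)\le2\alpha(M)\sigma$ with probability at least $1/2$. On the event that there are exactly $J$ large jumps, their law, in random order, is

$$\frac{e^{-\Lambda}}{J!}\prod_{i=1}^Js_i^{-1}e^{-s_i}ds_i\,\alpha(dy_i),\qquad s_i>\sigma,\quad\Lambda\le C\log(1/\sigma). \tag{5}$$

In this proof $D=D_L$ and $\sigma=L^{-3d-2}$.

*Proof of the lower bound* Choose $z_1,\ldots,z_D$ to maximize $|\det\{Y_j(z_i)\}_{j<D,\,i\le D}|$. By Cramer's rule, the polynomials $g_k\in\mathcal P_L$ with $g_k(z_i)=1\{i=k\}$ satisfy $\|g_k\|_\infty\le1$.

On $\mathcal P_L$, the point mass $\delta_z$ agrees with the signed density $\sum_{j<D}Y_j(z)Y_j$, which is bounded by $D$. Put $\gamma=c_0/D^2$. Subtracting from $Q$ the multiple $\gamma$ of each of these densities at $z_1,\ldots,z_D$ leaves a nonnegative measure. By Carathéodory's theorem, that measure agrees on $\mathcal P_L$ with one having at most $D$ atoms. Thus
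$$Qg=\sum_{i=1}^{2D}u_ig(z_i)\quad(g\in\mathcal P_L),\qquad u_1=\cdots=u_D=\gamma,\quad0\le u_i\le1.$$

Use (5) with $J=2D$. Fix $G'$ with $G'(M)\le2\alpha(M)\sigma$, fix each $y_i$ within distance $\sigma$ of $z_i$, and fix $s_i\in(u_i+\sigma,u_i+2\sigma)$ for $i>D$. Regard $G$ as an affine function of $s=(s_1,\ldots,s_D)\in\mathbb R^D$.

By **A3**, $|(G-Q)g_k|\le CDL\sigma$ at $s=(\gamma,\ldots,\gamma)$. The matrix $\{g_k(y_i)\}_{k,i\le D}$ differs from the identity by at most $L\sigma$ in each entry. Its inverse therefore has $\ell_\infty$ operator norm at most 2. In particular, $s\mapsto(GY_j)_{j<D}$ is an affine bijection, and its Jacobian is at most $D^{D/2}$ by Hadamard's inequality. Hence the set
$$S=\{s:|G(M)-1|\le\sigma,\ |GY_j-G(M)QY_j|\le\sigma\eta_j\text{ for }1\le j<D\}$$
has volume at least $D^{-D/2}(2\sigma)^D\prod_j\eta_j$.

For $s\in S$, the Cauchy-Schwarz inequality gives $|(G-Q)g_k|\le\sigma(\sqrt D+1)$. It follows that $\max_{i\le D}|s_i-\gamma|\le CDL\sigma\le\gamma/2$. All the $s_i$ thus lie in $(\sigma,2)$, and $P$ satisfies the required inequalities. Integrating (5) bounds the probability below by
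$$\frac{e^{-\Lambda}}{2\,(2D)!}(c\sigma^d)^{2D}\sigma^D\operatorname{vol}(S)\ge e^{-CL^d\log L}\prod_{1\le j<D}\eta_j.\qquad\square$$

*Proof of the upper bound* Let $A$ be the set of measures $G$ with
$$1\le G(M)\le2,\qquad|GY_j-G(M)QY_j|\le2\eta_j\quad(1\le j<D).$$
Since $G(M)$ is independent of $P$, it suffices to bound $\Pr(G\in A)$. Campbell's formula gives $\mathrm Ee^{G'(M)/\sigma}\le e^{2\alpha(M)}$, so
$$\Pr\{G'(M)>c_0/(4D)\}\le C\exp(-cL^{2d+2}).$$
This is negligible, because $\prod_j\eta_j\ge e^{-DL^2}$. Suppose then that $G\in A$ and $G'(M)\le c_0/(4D)$.

In general, let $\psi_1,\ldots,\psi_J$ be the functions $Y_j$ of degree at most $\lfloor L/2\rfloor$. On the circle, viewed in the complex plane, take instead $1,y,\ldots,y^L$, so that $J=L+1$. If $g$ is a unit vector in their span, then $|g|^2\in\mathcal P_L$, $|g|^2\le D$ and $\||g|^2\|_2\le\sqrt D$. Therefore
$$(G-G')|g|^2\ge c_0-2DL^{-2d}-c_0/4\ge c_0/2.$$
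The Gram determinant of the $\psi_k$ under $G-G'$ is thus at least $(c_0/2)^J$. By the Cauchy-Binet formula, it equals the sum of $|\det\{\psi_k(y_i)\}|^2\prod_is_i$ over all sets of $J$ large jumps. The products $\prod_is_i$ sum to at most $2^J$. Hence some $J$ large jumps lie in
$$W=\{(s_i,y_i)_{i\le J}:s_i>\sigma,\ |\det\{\psi_k(y_i)\}|^2\ge(c_0/4)^J\}.$$

Bound the probability of our event by the expected number of such tuples on $\{G\in A\}$. The multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4) computes this expectation by adding $J$ points to the process and integrating them against the intensity. As $s_i^{-1}e^{-s_i}\le\sigma^{-1}$, the result is at most

$$\sigma^{-J}\,\mathrm E\int_W1\Big\{G+\sum_{i\le J}s_i\delta_{y_i}\in A\Big\}\prod_{i\le J}ds_i\,\alpha(dy_i). \tag{6}$$

Membership of $A$ confines the first $D_m$ moments to a set of volume $\prod_{1\le j<D_m}4\eta_j$. In general $J=D_m$. For fixed $G$ and $y$, these moments are an affine function of $s$ with Jacobian at least $(c_0/4)^{J/2}$. The bound follows from (6).

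On the circle, fix $G$ and $y_1$. Regard all $2L+1$ moments as a function of $s_1,\ldots,s_J$ and the angles of $y_2,\ldots,y_J$. After a unitary change to the basis $(y^k)_{|k|\le L}$, the Jacobian is a confluent Vandermonde determinant. Its modulus is
$$\prod_{i\ge2}s_i|y_i-y_1|^2\prod_{2\le i<k}|y_i-y_k|^4\;\ge\;(\sigma/4)^L|\det\{\psi_k(y_i)\}|^4\;\ge\;e^{-CL\log L}.$$
Two points of $W$ with the same image give a signed measure on at most $2L+1$ points that annihilates $\mathcal P_L$. This measure is zero by trigonometric interpolation, so the map is at most $L!$-to-one. The area formula and the boundedness of $d\alpha/dV$ now bound (6) by $e^{CL\log L}\prod_{1\le j<D}\eta_j$. □

### 6.3 Proof of Lemma 2

*Proof* Monotonicity follows from Theorem 1. Since $q_{\ell+1}/q_\ell\sim1/(4\ell)$, (2) gives $\log\lambda_\ell(\kappa)=-\ell\log\ell+O(\ell)$. Uniformly for $\kappa$ in compact subsets of $(0,\infty)$, we obtain

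$$\lambda_\ell(\kappa)=n^{-\ell/(2L_n)+o(1)}\quad\text{uniformly in }\ell\le4L_n, \tag{7}$$

$$\lambda_{\ell+i}(\kappa)\le C2^{-i}\lambda_\ell(\kappa)\quad\text{for all }\ell,i\ge0. \tag{8}$$

For fixed $\epsilon>0$ and large $n$, the terms of $H_n$ are therefore positive when $\ell\le(1-\epsilon)L_n$ and zero when $\ell\ge(1+\epsilon)L_n$. Summing (7) gives the order of $H_n$.

By (2), $\log\lambda_\ell(\kappa')-\log\lambda_\ell(\kappa)=\ell\log(\kappa'/\kappa)+O(1)$. The degrees within $\epsilon L_n$ of $L_n$ contribute $O(\epsilon L_n^{d+1})$ to $H_n(\kappa')-H_n(\kappa)$. Letting $\epsilon\to0$ proves the last assertion. □

### 6.4 Proof of Lemma 3

*Proof* For the first inequality we may assume $\Pi_n(B_n)>0$. Let $g_n$ be the average of $\log\{f(P,\kappa)/f_0\}$ under $\Pi_n(\cdot\mid B_n)$. For $n\ge4$, we have $|g_n|\le2n^{-1/2}$ and $\mathrm Eg_n(X_1)\ge-1/n$. Jensen's inequality gives
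$$\int R_n\,d\Pi_n\ge\Pi_n(B_n)\exp\sum_{i\le n}g_n(X_i).$$
By Hoeffding's inequality, the sum is below $-\log n$ with probability at most $\exp\{-(\log n-1)^2/8\}$, which is summable.

For the second inequality, let the test $\chi_n$ reject when the sample mean of some $Y_j$ with $\ell(j)\le2L_n$ differs from $\int f_0Y_j\,dV$ by more than $\epsilon_n/2$. These functions satisfy $Y_j^2\le C(\log n)^{d-1}$. Hoeffding's inequality bounds the type I error, and the type II error on $U_n^c$, by $\exp\{-c(\log n)^{d+3}\}$.

By Markov's inequality and the Borel-Cantelli lemma, almost surely for large $n$ we have $\chi_n=0$ and $(1-\chi_n)\int_{U_n^c}R_n\,d\Pi_n\le e^{-(\log n)^{d+2}}$. The same argument applies to $\int_{S\cap U_n}R_n\,d\Pi_n$, whose expectation is $\Pi_n(S\cap U_n)$. □

### 6.5 Proof of Lemma 4

*Proof* By Corollary 1, Proposition 2 applies to $Q=P_\kappa$ uniformly in $\kappa\ge\kappa_1$.

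(i) Take $L=\lceil3L_n\rceil$ and $\eta_j=L^{-2d}\min[1,\{\sqrt n\lambda_{\ell(j)}(\kappa)\}^{-1}]$. By (7) and (8),

$$\sum_{\ell>L}N_\ell\lambda_\ell(\kappa)\le n^{-3/2+o(1)}. \tag{9}$$

On the event in Proposition 2, (2) gives
$$\|f(P,\kappa)-f_0\|_\infty\le D_L^{3/2}L^{-2d}n^{-1/2}+2\sum_{\ell>L}N_\ell\lambda_\ell(\kappa)=o(n^{-1/2}).$$
The mixture $f_0$ is bounded away from zero, so $(P,\kappa)\in B_n$. Also $\prod_j\eta_j\ge\exp\{-H_n(\kappa)-C\rho_n\}$, which proves (i).

(ii) Let $L$ be the largest integer such that $\epsilon_n/\lambda_\ell(\kappa_1)\le(2L_n)^{-2d}$ for all $\ell\le L$. By (7), $L/L_n\to1$. If $\kappa\ge\kappa_1$ and $(P,\kappa)\in U_n$, then (2) and the monotonicity of $\lambda_\ell$ give
$$|PY_j-P_\kappa Y_j|\le\eta_j:=\epsilon_n/\lambda_{\ell(j)}(\kappa_1),\qquad1\le j<D_L.$$
These $\eta_j$ lie in the range allowed in Proposition 2. For $\ell(j)\le L/2$ they are at most $n^{-1/5}$, and the first bound follows.

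On the circle we use all $j<D_L$, for which
$$\log\eta_j=-\log^+\{\sqrt n\lambda_{\ell(j)}(\kappa_1)\}+O(\log L_n).$$
There are $O(L_n)$ nonzero terms of $H_n(\kappa_1)$ with $\ell>L$. Each is $O(\log L_n)$, by (8) and the maximality of $L$. Hence $\sum_j\log\eta_j=-H_n(\kappa_1)+O(\rho_n)$. □

### 6.6 Proof of Theorem 2

*Proof* By (3), we may assume $\kappa_*<\infty$ and need only exclude high precisions. For any $M$ and $\kappa_2>\kappa_*$, choose $\kappa_1\in(\kappa_*,\kappa_2)$. The interval $[\kappa_1,\kappa_2]$ has positive prior mass, so Lemmas 3 and 4(i) give

$$\int R_n\,d\Pi\ge\exp\{-H_n(\kappa_2)-C\rho_n\}\quad\text{for large }n,\text{ a.s.} \tag{10}$$

The term $e^{-(\log n)^{d+2}}$ in Lemma 3 is negligible in comparison.

On the circle, let $\kappa_3>\kappa_2$. Lemmas 3 and 4(ii) give, almost surely for large $n$,
$$\Pi(\kappa\ge\kappa_3\mid X_1,\ldots,X_n)\le\exp\{H_n(\kappa_2)-H_n(\kappa_3)+C\rho_n\}.$$
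This tends to zero by Lemma 2, and $\kappa_3>\kappa_*$ was arbitrary.

Applying the same lemmas to the prior $\mathrm{DP}\otimes\delta_\kappa$ gives $\log m_n(\kappa)=-H_n(\kappa)+O(\rho_n)$. On the circle $\rho_n\asymp\log n$ and $\sum_{\ell\le L_n}\ell N_\ell\sim L_n^2$, which yields both formulas. □

### 6.7 Proof of Theorem 3

*Proof of (a)* Let $P_0$ be carried by the zero set $Z$ of a nonzero $g\in\mathcal P_r$. Since $V(Z^c)>0$, Corollary 1 gives $\kappa_*=\kappa_0$.

Take $L=\lceil3L_n\rceil$. Polynomials are analytic, so multiplication by $g$ is injective on them. The restrictions of $\mathcal P_L$ to $Z$ therefore form a space of dimension at most $D_L-D_{L-r}\le CL^{d-1}$. By Carathéodory's theorem, $P_0$ agrees on $\mathcal P_L$ with a probability $\sum_{i\le J}u_i\delta_{z_i}$, where $J\le CL^{d-1}$. By (9), its mixture at precision $\kappa_0$ is uniformly within $o(n^{-1/2})$ of $f_0$.

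Use (5) with $\sigma=1/n$. Require exactly $J$ large jumps, with $s_i\in(u_i+\sigma,u_i+2\sigma)$ and $y_i$ within $\sigma$ of $z_i$. Require also $G'(M)\le2\alpha(M)\sigma$ and $|\kappa-\kappa_0|\le\sigma$. This event has probability at least $e^{-CJ\log n}$. Since the kernel is smooth, it changes the mixture by $O(J/n)$. Hence
$$\Pi(B_n)\ge\exp(-CL_n^{d-1}\log n).$$
For $\kappa_1>\kappa_0$, Lemma 4(ii) gives $\Pi(\{\kappa\ge\kappa_1\}\cap U_n)\le\exp(-cL_n^d\log n)$. By Lemma 3 and (3), the posterior selects the least precision. Convergence of $P$ follows as noted after (3). □

*Proof of (b)* We average over the true density, as in the lower bounds on code length of Rissanen (1986).

If $\kappa_*<\kappa_0$, then (2) shows that $|P_0Y_j|\le\vartheta^{\ell(j)}$ for all large $j$ and some rational $\vartheta<1$. For each $j$ this inequality has probability at most $\vartheta^{\ell(j)}/w_j$, which tends to zero. So $\kappa_*=\kappa_0$ for almost every $\xi$.

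Fix $\kappa_3>\kappa_0$ and $\vartheta\in(\kappa_0/\kappa_3,1)$, and let $L=\lfloor L_n/2\rfloor$. Call $j$ *low* if $\ell(j)\le\sqrt L$, and *high* otherwise. Put
$$Q^\circ=Q+\Big(\sum_{j\ge1\text{ low}}w_j\xi_jY_j\Big)V,\qquad Q^\circ_\kappa=T_{\kappa_0,\kappa}Q^\circ\ge c_0V.$$
Write $U_n(\xi)$ for the set $U_n$ corresponding to $\xi$. If $\kappa\ge\kappa_3$ and $(P,\kappa)\in U_n(\xi)$, then for $1\le\ell=\ell(j)\le L$ and large $n$,

$$|PY_j-Q^\circ_\kappa Y_j|\le\frac{\epsilon_n+1\{j\text{ high}\}\,w_j\lambda_\ell(\kappa_0)}{\lambda_\ell(\kappa_3)}\le\vartheta^{\max(\ell,\sqrt L)}. \tag{11}$$

The last step uses (2), the bound $\epsilon_n/\lambda_\ell(\kappa_3)\le n^{-1/5}$ from (7), and $L=o(\log n)$.

Let $A_n$ be the set of $(P,\kappa)$ with $\kappa\ge\kappa_3$ for which the left side of (11) is at most the right side for all these $j$. It depends only on the low coordinates of $\xi$. Proposition 2 gives $\Pi(A_n)\le\exp(-4c_1L_n^{d+1})$, with $c_1>0$ independent of $\xi$.

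Now fix $(P,\kappa)$ and the low coordinates. The probability over the high coordinates that $(P,\kappa)\in U_n(\xi)$ is at most
$$\prod_{j\text{ high},\ \ell(j)\le2L_n}\min\Big\{1,\frac{\epsilon_n}{w_j\lambda_{\ell(j)}(\kappa_0)}\Big\}\le\exp\{-H_n(\kappa_0)+o(L_n^{d+1})\}.$$
Indeed, the low terms of $H_n(\kappa_0)$ total $O(L_n^{d/2}\log n)$, the factors $\sqrt n\,\epsilon_n$ contribute $O(\rho_n)$, and the terms $\log(1/w_j)$ sum to $o(L_n^{d+1})$. By Fubini's theorem,
$$\mathrm E_\xi\,\Pi[\{\kappa\ge\kappa_3\}\cap U_n(\xi)]\le\exp\{-H_n(\kappa_0)-3c_1L_n^{d+1}\}.$$
By Markov's inequality and the Borel-Cantelli lemma, for almost every $\xi$ this prior probability is eventually at most $\exp\{-H_n(\kappa_0)-2c_1L_n^{d+1}\}$.

By Lemma 2, choose $\kappa_2>\kappa_0$ with $H_n(\kappa_2)\le H_n(\kappa_0)+c_1L_n^{d+1}$ for large $n$. Then (10) and Lemma 3 give $\Pi(\kappa\ge\kappa_3\mid X_1,\ldots,X_n)\to0$ almost surely. Let $\kappa_3$ decrease to $\kappa_0$ along a sequence, and conclude as in (a). □

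### 6.8 Proof of Theorem 4

*Proof* The gamma densities $\pi_n$ satisfy the condition in Proposition 1, so (3) holds. Let $\kappa_*<\kappa_1<\kappa_2<\kappa_3$. By Lemmas 2, 3 and 4(i), the denominator of the posterior is almost surely eventually at least
$$\pi_n[\kappa_1,\kappa_2]\exp\{-C(\log n)^{d+1}\}.$$
The numerator over $\{\kappa\ge\kappa_3\}$ has expectation $\pi_n[\kappa_3,\infty)$, so it is almost surely eventually at most $n^2\pi_n[\kappa_3,\infty)$. Finally,
$$\pi_n[\kappa_3,\infty)/\pi_n[\kappa_1,\kappa_2]\le Ce^{-\beta_n(\kappa_3-\kappa_2)}.$$
The posterior probability of $\{\kappa\ge\kappa_3\}$ therefore tends to zero. □

### 6.9 Proof of Theorem 5

*Proof* By homogeneity take $\mu=o$, where $o=(I_r,0)^T$ on $V_{p,r}$ and $o=\operatorname{diag}(I_r,-I_{p-r})$ on $G_{p,r}$. Suppose the theorem fails. Then, along a sequence $\delta=\kappa'-\kappa\downarrow0$, there are random points $\nu\in M$ with

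$$\mathrm Ee^{\kappa'\langle x,\nu-o\rangle}=C_\delta e^{-\delta\langle x,o\rangle}\quad(x\in M),\qquad C_\delta=c(\kappa')/c(\kappa)\to1. \tag{12}$$

Call $v$ *admissible* if it has one of the forms
$$\begin{pmatrix}0\\B\end{pmatrix}\text{ or }\begin{pmatrix}A\\0\end{pmatrix}\text{ on }V_{p,r},\qquad\begin{pmatrix}0&B^T\\B&0\end{pmatrix}\text{ on }G_{p,r},$$
where $A$ is skew-symmetric and $B$ is $(p-r)\times r$. These matrices span the tangent space at $o$, and $\langle v,o\rangle=0$.

For admissible $v$, the matrix $x(z)=o(I-z^2v^Tv)^{1/2}+zv$ lies in $M$ for small real $z$. It is analytic on a connected neighborhood of the imaginary axis. Hence (12), with $\langle\cdot,\cdot\rangle$ extended bilinearly, also holds at $x(i/\delta)$.

Put $S_\delta=(\delta^2I+v^Tv)^{1/2}$ and $W=\kappa'(\nu-o)/\delta$. Since $\nu^T\nu=o^To=I$,
$$\langle oS_\delta,\nu-o\rangle=-\tfrac12\operatorname{tr}\{S_\delta(\nu-o)^T(\nu-o)\}.$$
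Equation (12) becomes

$$\mathrm Ee^{i\langle v,W\rangle-Z}=C_\delta e^{-\operatorname{tr}S_\delta},\qquad Z=\frac{\delta}{2\kappa'}\operatorname{tr}(S_\delta W^TW)\ge0. \tag{13}$$

For $v=0$ we have $Z=\kappa'\|\nu-o\|_2^2/2$, so $\nu\to o$ in probability. Let $\|v\|_1$ denote the trace norm. The inequality $1-\cos u\le2(1-e^{-Z}\cos u)$ and (13) give
$$\mathrm E(1-\cos\langle v,W\rangle)\le2\big(1-C_\delta e^{-p\delta-\|v\|_1}\big).$$
Applied to scalar multiples of $v$, this and the truncation inequality for characteristic functions show that $\langle v,W\rangle$ is tight. So the tangential part of $W$ is tight. For $\nu\in M$ near $o$, the norm of $\nu-o$ is at most twice that of its tangential part. Hence $W$ is tight, and $Z\to0$ in probability.

It follows from (13) that $\mathrm Ee^{i\langle v,W\rangle}\to e^{-\|v\|_1}$. Thus $e^{-\|v\|_1}$ is positive definite on every linear space of admissible matrices.

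In each case of the theorem there is such a space on which $\|v\|_1$ is a constant multiple of the trace norm of an arbitrary $2\times2$ matrix $B_0$. If $2\le r\le p-2$, place $B_0$ in a corner of $B$. If $r=p-1\ge4$, give $A$ the off-diagonal blocks $B_0$ and $-B_0^T$. So $B_0\mapsto e^{-u\|B_0\|_1}$ is positive definite for all $u>0$.

This contradicts the known fact that the trace norm is not of negative type, which can be checked as follows. Let $B_1,\ldots,B_6$ be the three rotations and three reflections preserving an equilateral triangle. Distinct matrices of the same kind are at trace distance $2\sqrt3$, and matrices of different kinds are at distance 2. Therefore
$$\sum_{i,j}\det B_i\det B_j\,e^{-u\|B_i-B_j\|_1}=6+12e^{-2\sqrt3u}-18e^{-2u}=(36-24\sqrt3)u+O(u^2),$$
which is negative for small $u>0$. □

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

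Bariletto, N., Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Bariletto, N., Le, D., Rinaldo, A., Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bhattacharya, A., Dunson, D. B. (2010). Nonparametric Bayesian density estimation on manifolds with applications to planar shapes. *Biometrika, 97*, 851–865.

Bhattacharya, A., Dunson, D. B. (2012). Strong consistency of nonparametric Bayes density estimation on compact metric spaces with applications to specific manifolds. *Annals of the Institute of Statistical Mathematics, 64*, 687–714.

Brown, G., Dai, F. (2005). Approximation of smooth functions on compact two-point homogeneous spaces. *Journal of Functional Analysis, 220*, 401–423.

Butucea, C., Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli, 11*, 309–340.

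Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics, 1*, 209–230.

Ghosal, S., van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics, 29*, 1233–1263.

Gilbarg, D., Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.

Giné, E. (1975). The addition formula for the eigenfunctions of the Laplacian. *Advances in Mathematics, 18*, 102–107.

Hairault, A., Robert, C. P., Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Kent, J. (1978). Some probabilistic properties of Bessel functions. *Annals of Probability, 6*, 760–770.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Moon, H. R., Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica, 80*, 755–782.

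Pitman, J., Yor, M. (1981). Bessel processes and infinitely divisible laws. In *Stochastic Integrals*, Lecture Notes in Mathematics 851, 285–370. Berlin: Springer.

Rissanen, J. (1986). Stochastic complexity and modeling. *Annals of Statistics, 14*, 1080–1100.

Rousseau, J., Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B, 73*, 689–710.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, 4*, 10–26.

Schwarz, M., Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters, 80*, 236–241.

Shen, W., Tokdar, S. T., Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika, 100*, 623–640.
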